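# On the Exact Error Floor of Convex-Concave Optimization with Corrupted Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Corruption-robust performative reinforcement learning solves convex-concave problems from gradients that carry bounded adversarial errors. The known guarantee for this task is an $O(1/T)$ term plus a terminal error that is optimal up to a constant factor. We ask how fast the best achievable duality gap converges to its limit. We first show that the limit is exactly $Z_XD_X+Z_YD_Y$, where $Z_X,Z_Y$ are the noise levels and $D_X,D_Y$ are the radii of the domains. We then show that $1/T$ is not the rate at which it is approached. For bilinearly coupled objectives, the optimal rate is $1/T^2$ when one player's gradients are corrupted and exponential when both are. The exponential rate holds for all smooth convex-concave objectives, without strong convexity. It is attained by a version of Optimistic Follow the Regularized Leader that weakens its regularizer over time and discounts its *late* iterates. Our lower bounds match for deterministic algorithms, and show that no finite budget reaches the limit in all dimensions when the players are coupled. In contrast, $L$-smooth convex minimization reaches its limit exactly after $\lceil\pi\sqrt{LD/Z}\rceil$ queries.

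## 1 Introduction

In performative reinforcement learning (RL), each retraining round computes a saddle point of a Lagrangian from data. If some of the data is corrupted, even a robust estimator leaves an error in every gradient. The size of this error can be bounded, but the adversary controls its direction.

Pollatos, Mandal and Radanovic (2025) studied this optimization problem in its own right. Suppose the two partial gradients have errors at most $Z_X$ and $Z_Y$, and the domains have radii $D_X$ and $D_Y$. They showed that $T$ steps of Optimistic Follow the Regularized Leader (OFTRL) give a duality gap of at most
$$O(1/T)+6\,(Z_XD_X+Z_YD_Y).$$
They also showed that no deterministic algorithm guarantees less than $\frac14(Z_XD_X+Z_YD_Y)$.

Their case for the optimality of the $1/T$ term rests on a lower bound for *exact* gradients. This leaves a natural question: **under corrupted gradients, how fast does the optimal error converge to its terminal value?** There are two obstacles to answering it.

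- The terminal value must be known exactly, since any constant-factor loss hides the rate. Tightening the existing analysis cannot suffice: we show that the terminal error of OFTRL is at least twice the optimum.
- Optimistic methods use differences of consecutive gradients. An adversary who varies its errors corrupts these differences, and this must be handled at no cost in the terminal error.

**Contributions:**

- We prove that the optimal terminal error, which we call the *floor*, equals $Z_XD_X+Z_YD_Y$ for every pair of compact convex domains with circumradii $D_X,D_Y$.
- We introduce Front-Loaded OFTRL and bound the number of queries it needs to come within $\delta$ of the floor. A lower bound matches in every parameter for bilinearly coupled objectives, which include the Lagrangian of performative RL. It also matches for general smooth objectives when the two players have comparable parameters.
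- We show that without coupling the floor is attained in finitely many queries. We also show that not knowing the noise level costs a factor of two.

The table summarizes the rates for bilinearly coupled objectives with smoothness $L$, radii $D$ and noise level $Z\le LD$. In the second and third rows, $T$ is at least a large constant times $LD/Z$. The third row also holds for general smooth objectives.

| Corrupted gradients | Floor | Optimal gap minus floor |
|---|---|---|
| Neither player (known) | $0$ | $\Theta(LD^2/T)$ |
| One player | $ZD$ | $\Theta\big(L^2D^3/(ZT^2)\big)$ |
| Both players | $2ZD$ | $ZD\cdot\exp\big(-\Theta(TZ/(LD))\big)$ |
| Both players, no coupling | $2ZD$ | $0$ once $T\ge\pi\sqrt{LD/Z}$ |

## 2 Related Work

**Convex-Concave Optimization under Corrupted Gradients:** The closest work is that of Pollatos et al. (2025), and we use the oracle model of their Theorem 2. Biased or corrupted gradients in games are also treated by Juditsky, Nemirovski and Tauvel (2011), Zhang et al. (2023), and Tsuchiya, Ito and Luo (2025). These works bound the effect of the noise up to constant or logarithmic factors. We are not aware of an earlier determination of the floor or of the rate of convergence to it.

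**Convex Optimization under Corrupted Gradients:** On bounded domains, acceleration need not accumulate additive errors (d'Aspremont 2008), although it does under other notions of inexactness (Devolder, Glineur and Nesterov 2014). For smooth minimization, Sangsiri and Tao (2026) obtain error $5Z\|x^*\|$, where $x^*$ is a minimizer. Gösgens and Van Parys (2025) and Van Parys (2026) obtain nearly sharp constants for subgradient methods in a different model, with nonsmooth objectives and a budget on the total energy of the errors.

**Convex-Concave Optimization with Exact Gradients:** The rate $1/T$ is optimal (Nemirovski 1992, 2004; Ouyang and Xu 2021). Our complexity formula resembles the lower bound for strongly convex-strongly concave problems (Zhang, Hong and Zhang 2022), with $Z/D$ in place of the strong convexity modulus. In our formula, however, the logarithm multiplies only the coupling term. We borrow the chain matrix and the resisting oracle from this literature. We also use the optimistic regret argument (Rakhlin and Sridharan 2013; Orabona 2019), queries at running averages (Cutkosky 2019; Joulani et al. 2020), and the accelerated scheme of Auslender and Teboulle (2006).

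**Regularization and Averaging:** For linear recovery problems in Hilbert space, Tikhonov regularization is exactly minimax under bounded errors (Melkman and Micchelli 1979). Neu and Rosasco (2018) observed that geometrically decaying averaging weights mimic Tikhonov regularization in least squares. These two ideas are the closest precedents for our algorithm. Its analysis completes a square, as in $H^\infty$ estimation (Hassibi, Sayed and Kailath 1996).

## 3 Preliminaries

**Notation.** Norms are Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and logarithms are natural. Asymptotic notation hides only absolute constants.

### Convex-Concave Optimization

Let $\mathcal X,\mathcal Y$ be compact convex sets in Euclidean spaces, and let $f(x,y)$ be convex in $x$ and concave in $y$. The duality gap of a point is
$$\operatorname{gap}(\hat x,\hat y)=\max_{u\in\mathcal X,\;v\in\mathcal Y}\big[f(\hat x,v)-f(u,\hat y)\big].$$
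Let $D_X,D_Y>0$ be the radii of the smallest balls containing $\mathcal X$ and $\mathcal Y$. The centers of these balls belong to the sets, and we place them at the origin.

### Smooth Convex-Concave Objectives

We consider two classes.

- $\mathcal F_{\rm sm}$ contains the convex-concave $f$ for which $\nabla_xf$ is $L_{XX}$-Lipschitz in $x$ and $L_{XY}$-Lipschitz in $y$, while $\nabla_yf$ is $L_{XY}$-Lipschitz in $x$ and $L_{YY}$-Lipschitz in $y$.
- $\mathcal F_{\rm bl}\subseteq\mathcal F_{\rm sm}$ contains the *bilinearly coupled* functions $p(x)+\langle y,Bx\rangle-q(y)$. Here $\|B\|\le L_{XY}$, and $p,q$ are convex on the whole space with $L_{XX}$- and $L_{YY}$-Lipschitz gradients.

### Contamination Model

A query at $(x,y)\in\mathcal X\times\mathcal Y$ returns $\nabla_xf(x,y)$ and $\nabla_yf(x,y)$ with additive errors of norm at most $Z_X$ and $Z_Y$. The adversary chooses the errors adaptively. Algorithms are deterministic and know the domains, the smoothness constants, and $Z_X,Z_Y$.

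## 4 Formal Setting

We rescale $x$ by $D_X$ and $y$ by $D_Y$, so that **both domains have radius one**. This preserves the gap. The noise levels become
$$a=Z_XD_X,\qquad b=Z_YD_Y,$$
and the smoothness constants become
$$\Lambda_X=L_{XX}D_X^2,\qquad \Lambda_Y=L_{YY}D_Y^2,\qquad \Lambda=L_{XY}D_XD_Y.$$

For a class $\mathcal F$ and $\delta>0$, let $T_{\mathcal F}(\delta)$ be the least number of queries with which a gap of at most $a+b+\delta$ can be guaranteed on $\mathcal F$, for all such domains in all dimensions. The main term in our bounds is
$$K(\delta)=\frac{\Lambda}{\sqrt{(a+\delta)(b+\delta)}}\;\log\Big(2+\frac{\min\{a,b\}}{\delta}\Big).$$

## 5 Convergence to the Floor

### Front-Loaded OFTRL

Given $\delta>0$, put $\sigma=\delta/8$ and $\tau=\sigma/(\sigma+a+b+\Lambda_X+\Lambda_Y)$. The algorithm distributes a total weight of one over its iterates. When weight $s\in[0,1]$ has been spent, the two regularization strengths are
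$$\alpha(s)=a(1-s)+\sigma,\qquad \beta(s)=b(1-s)+\sigma .$$
The size of the next weight is set by
$$H(s)=\frac1{s+\tau}+\frac a{\alpha(s)}+\frac b{\beta(s)}+\frac{\Lambda}{\sqrt{\alpha(s)\beta(s)}}+J(s).$$
There is a *plain* mode for $\mathcal F_{\rm sm}$ and a *lagged* mode for $\mathcal F_{\rm bl}$. They use, respectively,
$$J(s)=\frac{\Lambda_X}{\alpha(s)}+\frac{\Lambda_Y}{\beta(s)}\qquad\text{and}\qquad J(s)=\sqrt{\frac{\Lambda_X}{(s+\tau)\alpha(s)}}+\sqrt{\frac{\Lambda_Y}{(s+\tau)\beta(s)}} .$$

**Algorithm 1: Front-Loaded OFTRL**

1. Set $x_0=\bar x_0=0$, $y_0=\bar y_0=0$ and $W_0=0$. Query the origin to obtain estimates $g^X_0$ of $\nabla_xf$ and $g^Y_0$ of $-\nabla_yf$. Set $G^X_0=g^X_0$ and $G_0^Y=g_0^Y$.
2. For $t=1,2,\dots$, as long as $W_{t-1}<1$:
   - Set $w_t=\min\{1/(15H(W_{t-1})),\,1-W_{t-1}\}$ and $W_t=W_{t-1}+w_t$.
   - With $\alpha_t=\alpha(W_t)$ and $\beta_t=\beta(W_t)$, set
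   $$x_t=\Pi_{\mathcal X}\Big(-\frac{\sum_{i=1}^{t-1}w_iG^X_i+w_tG^X_{t-1}}{\alpha_t}\Big),\qquad y_t=\Pi_{\mathcal Y}\Big(-\frac{\sum_{i=1}^{t-1}w_iG^Y_i+w_tG^Y_{t-1}}{\beta_t}\Big).$$
   - Set $(\bar x_t,\bar y_t)=W_t^{-1}\sum_{i=1}^tw_i(x_i,y_i)$.
   - Obtain estimates $g^X_t,g_t^Y$. In plain mode these estimate $\nabla_xf(x_t,y_t)$ and $-\nabla_yf(x_t,y_t)$. In lagged mode they estimate $\nabla_xf(\bar x_t,y_t)$ and $-\nabla_yf(x_t,\bar y_t)$.
   - Set $G^X_t=g_t^X+ax_t$ and $G^Y_t=g_t^Y+by_t$.
3. Return $(\bar x_N,\bar y_N)$, where $N$ is the last iteration.

When $a=b>0$, the weights rise at first and then decay geometrically until the unspent weight is about $\sigma/a$. Late iterates therefore make only small corrections to the output.

### Analysis of Front-Loaded OFTRL

The key step is a regret bound in which the noise level has coefficient exactly one. We state it for the $x$-player. The $y$-player satisfies the same bound with $b,\beta_t$ in place of $a,\alpha_t$.

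**Lemma 1.** *Let $F_0,\dots,F_N$ be vectors with $\|g_t^X-F_t\|\le a$, and suppose $w_{t+1}\le2w_t$ for $1\le t<N$. There are numbers $m_0=0$ and $m_1,\dots,m_N\in[0,3]$ with $\|x_t-x_{t-1}\|\le m_t+m_{t-1}$ such that, for all $u\in\mathcal X$,*
$$\sum_{t=1}^Nw_t\langle F_t,x_t-u\rangle\le a+\frac{\sigma+aw_1}2+\sum_{t=1}^N\Big[w_t\|F_t-F_{t-1}\|\,m_t-\Big(\frac{\alpha_t}2-3aw_t\Big)m_t^2\Big].$$

The proof compares each error with the vector $a(u-x_t)$. If the error equals this vector, then $G^X_t=F_t+au$, and the error cancels from the differences $G^X_t-G^X_{t-1}$. If it does not, a negative square appears in the regret and pays for the corrupted differences.

**Theorem 1.** *Algorithm 1 returns a point with gap at most $a+b+\delta$. For $f\in\mathcal F_{\rm sm}$, the plain mode uses*
$$O\Big(K(\delta)+\frac{\Lambda_X}{a+\delta}\log\Big(2+\frac a\delta\Big)+\frac{\Lambda_Y}{b+\delta}\log\Big(2+\frac b\delta\Big)+\log\Big(2+\frac{a+b}\delta\Big)\Big)$$
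*queries. For $f\in\mathcal F_{\rm bl}$, the lagged mode uses*
$$O\Big(K(\delta)+\sqrt{\frac{\Lambda_X}{a+\delta}}+\sqrt{\frac{\Lambda_Y}{b+\delta}}+\log\Big(2+\frac{a+b}\delta\Big)\Big)$$
*queries.*

Neither bound depends on the dimension or on the size of the gradients.

### Lower Bounds

Separate lower bounds for noise and for optimization give only the larger of the two errors. We need one instance that forces the entire floor and an optimization error on top of it.

**Theorem 2.**

1. *On any domains and with any number of queries, every algorithm has gap at least $a+b$ for some linear $f$ and some admissible errors.*
2. *Let $\mathcal X,\mathcal Y$ be unit balls in $\mathbb R^{3T+4}$. If an algorithm with $T$ queries guarantees gap at most $a+b+\delta$ on $\mathcal F_{\rm bl}$, then*
$$3T+4\ \ge\ \max\Big\{\frac{K(\delta)}{10},\ \sqrt{\frac{\Lambda_X}{8(a+\delta)}},\ \sqrt{\frac{\Lambda_Y}{8(b+\delta)}}\Big\}.$$

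*Both parts hold even if the adversary adds the same error at every query.*

Theorem 1 and the first part of Theorem 2 identify the floor.

**Corollary 1.** *For either class and any domains, the minimax duality gap converges to $Z_XD_X+Z_YD_Y$ as $T\to\infty$.*

The second part of Theorem 2 identifies the rate.

**Corollary 2.** *Suppose $\max\{a,b,\delta\}\le\Lambda$. Then*
$$1+T_{\mathcal F_{\rm bl}}(\delta)=\Theta\Big(K(\delta)+\sqrt{\frac{\Lambda_X}{a+\delta}}+\sqrt{\frac{\Lambda_Y}{b+\delta}}\Big).$$
*Suppose also that $\Lambda_X,\Lambda_Y=O(\Lambda)$. Then $1+T_{\mathcal F_{\rm sm}}(\delta)=\Theta(K(\delta))$ in each of two cases: when $a=\Theta(b)$, and when $b\le a$ and $\Lambda_Y=0$.*

For $b\le a$, the main term has three regimes:
$$K(\delta)=\begin{cases}\Theta(\Lambda/\delta)&\text{if }\delta\ge a,\\[2pt] \Theta(\Lambda/\sqrt{a\delta})&\text{if }b\le\delta\le a,\\[2pt] \Theta\big(\frac{\Lambda}{\sqrt{ab}}\log\frac{2b}{\delta}\big)&\text{if }\delta\le b.\end{cases}$$
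When this term dominates, the excess over the floor falls as $1/T$ until it reaches the larger noise level. It then falls as $1/T^2$ until it reaches the smaller one, and exponentially after that.

### Uncoupled Objectives

If $\Lambda>0$, then $K(\delta)\to\infty$ as $\delta\to0$. So no finite budget attains the floor in all dimensions. Minimization behaves differently.

**Theorem 3.** *Let $p$ be convex on $\mathcal X$ with a $\Lambda_X$-Lipschitz gradient, and let the gradient errors be at most $a$, where $a,\Lambda_X>0$. For every $T\ge1$, an algorithm with $T$ queries returns $\hat x$ with*
$$p(\hat x)-\min_{\mathcal X}p\le a\Big(1+\tfrac12\cot^2\vartheta\Big),\qquad \vartheta=\min\Big\{\frac\pi2,\ \frac T2\sqrt{\frac a{\Lambda_X}}\Big\}.$$
*In particular, the minimax error equals $Z_XD_X$ whenever $T\ge\pi\sqrt{L_{XX}D_X/Z_X}$.*

As $a\to0$, the bound tends to the familiar $2\Lambda_X/T^2$. If $\Lambda=0$ and $a,b>0$, both players can run this algorithm at once, which gives the last row of the table.

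### Unknown Noise Levels

Algorithm 1 uses the noise levels, and this is necessary.

**Proposition 1.** *Let $\mathcal X=\mathcal Y=[-1,1]$. Consider algorithms, one for each $T$, that do not depend on $a,b$. Suppose that with exact gradients their gap tends to zero on every linear function. Then under noise levels $a,b$, their worst-case gap has limit inferior at least $2(a+b)$.*

This applies to the Robust OFTRL of Pollatos et al. The factor two cannot be increased, since any two no-regret learners with uniform averaging have gap at most $2(a+b)+o(1)$.

### Application to Performative RL

With $S$ states and $A$ actions, the retraining step of Pollatos et al. uses the Lagrangian
$$\mathcal L(d,h)=\langle\rho,h\rangle+\langle d,r+Bh\rangle-\tfrac\lambda2\|d\|^2 .$$
Here $\rho$ is the initial distribution, $r$ is the reward vector and $\gamma$ is the discount factor. Each row of $B$ is $\gamma$ times a next-state distribution minus the indicator of the current state. The Lagrangian is minimized over $h\in[-h_{\max},h_{\max}]^S$ and maximized over $d\in[0,\frac1{1-\gamma}]^{SA}$. It belongs to $\mathcal F_{\rm bl}$ with $L_{XX}=0$, $L_{YY}=\lambda$ and $L_{XY}=2\sqrt{SA}$.

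**Corollary 3.** *Suppose all estimates of $\nabla_h\mathcal L$ and $\nabla_d\mathcal L$ have errors at most $E_1$ and $E_2$, and put*
$$C^*=E_1\sqrt S\,h_{\max}+\frac{E_2\sqrt{SA}}{2(1-\gamma)}.$$
*Then Algorithm 1 returns $(\bar h,\bar d)$ with gap at most $C^*+\delta$. Moreover, $\|\bar d-d^*\|\le\sqrt{2(C^*+\delta)/\lambda}$, where $(h^*,d^*)$ is a saddle point on these boxes.*

For the same estimation errors, the gap bound in Lemma 1 of Pollatos et al. is at least $7C^*$. Our lower bounds concern the gradient oracle, so we do not claim that Corollary 3 is statistically optimal for RL.

## 6 Conclusion

We determined the exact terminal error of smooth convex-concave optimization with adversarial gradient errors. We also determined the rate of convergence to it for bilinearly coupled objectives, and for general objectives in the two cases of Corollary 2. Three questions remain open. For general objectives with very unequal parameters, our bounds on the rate do not match. Our lower bounds cover only deterministic algorithms. Finally, we know the exponent in the exponential regime only up to a constant factor.

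## Appendix

### List of Appendices

- **Proof of Lemma 1**, the regret of one player.
- **Proof of Theorem 1**, the gap and query count of Algorithm 1.
- **Proof of Theorem 2**, the lower bounds.
- **Proof of Corollary 2**, comparing the upper and lower bounds.
- **Proof of Theorem 3**, attaining the floor in minimization.
- **Proofs of Proposition 1 and Corollary 3.**

### Proof of Lemma 1

**Statement.** The weighted regret of the $x$-player against the true vectors $F_t$ satisfies the bound of Lemma 1.

*Proof.* We drop the superscript $X$ and set $\alpha_0=\alpha(0)$.

**Completing the square.** Write $g_t=F_t+a\xi_t$ with $\|\xi_t\|\le1$, taking $\xi_t=0$ if $a=0$. Fix $u\in\mathcal X$ and put $e_t=\xi_t+x_t-u$. Then
$$G_t=F_t+au+ae_t\qquad(0\le t\le N).\tag{1}$$
We have $F_t=G_t-ax_t-a\xi_t$, together with the identities
$$-2\langle\xi_t,x_t-u\rangle=\|\xi_t\|^2+\|x_t-u\|^2-\|e_t\|^2,$$
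$$-2\langle x_t,x_t-u\rangle=\|u\|^2-\|x_t\|^2-\|x_t-u\|^2 .$$
Since $\|u\|,\|\xi_t\|\le1$, it follows that
$$\langle F_t,x_t-u\rangle\le a+\langle G_t,x_t-u\rangle-\frac a2\|x_t\|^2-\frac a2\|e_t\|^2.\tag{2}$$

**Following the leader.** Define
$$\Phi_t(x)=\sum_{i=1}^tw_i\langle G_i,x\rangle+\frac{\alpha_t}2\|x\|^2,\qquad \tilde x_t=\arg\min_{\mathcal X}\Phi_t .$$
Then $\tilde x_0=x_0=0$ and $\Phi_0(\tilde x_0)=0$. Because $\alpha_t=\alpha_{t-1}-aw_t$,
$$\ell_t(x):=\Phi_t(x)-\Phi_{t-1}(x)=w_t\Big(\langle G_t,x\rangle-\frac a2\|x\|^2\Big).$$

For $t\ge1$, define $m_t\ge0$ by $m_t^2=\|x_t-\tilde x_t\|^2+\|x_t-\tilde x_{t-1}\|^2$. Then $m_t^2\le8$. The triangle inequality through $\tilde x_{t-1}$ gives $\|x_t-x_{t-1}\|\le m_t+m_{t-1}$.

The point $x_t$ minimizes the $\alpha_t$-strongly convex function $\Phi_t-w_t\langle G_t-G_{t-1},\cdot\rangle$ over $\mathcal X$. Hence
$$\Phi_t(\tilde x_t)\ge\Phi_t(x_t)-w_t\|G_t-G_{t-1}\|\,m_t+\frac{\alpha_t}2\|x_t-\tilde x_t\|^2 .$$
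Strong convexity of $\Phi_{t-1}$ and $\alpha_{t-1}\ge\alpha_t$ give
$$\Phi_t(x_t)\ge\ell_t(x_t)+\Phi_{t-1}(\tilde x_{t-1})+\frac{\alpha_t}2\|x_t-\tilde x_{t-1}\|^2 .$$

Combine these inequalities and sum over $t$. Since $\alpha_N=\sigma$, we have $\Phi_N(\tilde x_N)\le\Phi_N(u)\le\sum_tw_t\langle G_t,u\rangle+\sigma/2$. Therefore
$$\sum_{t=1}^Nw_t\Big(\langle G_t,x_t-u\rangle-\frac a2\|x_t\|^2\Big)\le\frac\sigma2+\sum_{t=1}^N\Big[w_t\|G_t-G_{t-1}\|\,m_t-\frac{\alpha_t}2m_t^2\Big].\tag{3}$$

**Absorbing the variation of the noise.** By (1),
$$\|G_t-G_{t-1}\|\le\|F_t-F_{t-1}\|+a\|e_t\|+a\|e_{t-1}\|.$$
Set $w_0=w_1/2$. Young's inequality and $w_t\le2w_{t-1}$ give
$$w_tm_t\big(\|e_t\|+\|e_{t-1}\|\big)\le\frac{w_t}4\|e_t\|^2+\frac{w_{t-1}}4\|e_{t-1}\|^2+3w_tm_t^2 .$$
Since $\|e_0\|\le2$, summing yields
$$a\sum_{t=1}^Nw_tm_t\big(\|e_t\|+\|e_{t-1}\|\big)\le\frac{aw_1}2+\frac a2\sum_{t=1}^Nw_t\|e_t\|^2+3a\sum_{t=1}^Nw_tm_t^2.\tag{4}$$

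Sum (2) with the weights $w_1,\dots,w_N$, which add up to one, and apply (3) and (4). The terms in $\|e_t\|^2$ cancel, which proves the lemma. ∎

### Proof of Theorem 1

**Statement.** In either mode, Algorithm 1 has gap at most $a+b+\delta$ and uses the number of queries given in Theorem 1.

*Proof.* **The weights.** Since $w_t\le1/(15H(W_{t-1}))$, we have
$$W_t+\tau\le\tfrac{16}{15}(W_{t-1}+\tau),\qquad \alpha_t\ge\tfrac{14}{15}\alpha_{t-1},\qquad\beta_t\ge\tfrac{14}{15}\beta_{t-1}.$$
The functions $\alpha,\beta$ are nonincreasing, so $H\ge\frac{15}{16}H(W_{t-1})$ on $[W_{t-1},W_t]$. For $t<N$ we have $w_t=1/(15H(W_{t-1}))$. Hence $w_{t+1}\le\frac{16}{15}w_t$, and Lemma 1 applies. Also, the integral of $H$ over $[W_{t-1},W_t]$ is at least $1/16$ for every iteration but the last. Thus the algorithm stops, and
$$N\le1+16\int_0^1H(s)\,ds.\tag{5}$$
The same bound on $w_t$ gives
$$aw_t\le\frac{\alpha_t}{14},\qquad bw_t\le\frac{\beta_t}{14},\qquad\Lambda w_t\le\frac{\sqrt{\alpha_t\beta_t}}{14}.\tag{6}$$

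**Terms common to both modes.** Let $F^X_t,F^Y_t$ be the exact vectors estimated by $g_t^X,g_t^Y$. Let $m_t,m_t'$ be the numbers given by Lemma 1 for the two players. Put
$$P=\sum_t\alpha_tm_t^2,\qquad Q=\sum_t\beta_t(m'_t)^2.$$
For $u\in\mathcal X$ and $v\in\mathcal Y$, let
$$R=\sum_{t=1}^Nw_t\big[\langle F_t^X,x_t-u\rangle+\langle F^Y_t,y_t-v\rangle\big].$$

In each mode we will choose $k_t,k_t'\ge0$ such that
$$\|F_t^X-F^X_{t-1}\|\le k_t+\Lambda\|y_t-y_{t-1}\|,\qquad \|F_t^Y-F^Y_{t-1}\|\le k'_t+\Lambda\|x_t-x_{t-1}\|.$$
By (6), $\beta_t\le\beta_{t-1}$ and Cauchy–Schwarz,
$$\sum_t\Lambda w_tm_t(m_t'+m'_{t-1})\le\tfrac2{14}\sqrt{PQ}\le\tfrac1{14}(P+Q).$$
The same holds with the players exchanged. The terms $3aw_tm_t^2$ and $3bw_t(m_t')^2$ sum to at most $\frac3{14}(P+Q)$. Adding the two bounds of Lemma 1 and using $w_1\le\tau$, we obtain
$$R\le a+b+\sigma+(a+b)\tau+\sum_tw_t(k_tm_t+k_t'm_t')-\tfrac17(P+Q).\tag{7}$$

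**Plain mode.** Take $k_t=\Lambda_X(m_t+m_{t-1})$ and $k'_t=\Lambda_Y(m'_t+m'_{t-1})$. The choice of $J$ gives $\Lambda_Xw_t\le\alpha_t/14$, so $\sum_tw_tk_tm_t\le P/7$. Likewise $\sum_tw_tk'_tm'_t\le Q/7$. By convexity, concavity and (7),
$$f(\bar x_N,v)-f(u,\bar y_N)\le\sum_tw_t\big[f(x_t,v)-f(u,y_t)\big]\le R\le a+b+2\sigma .$$

**Lagged mode.** Here $F_t^X=\nabla p(\bar x_t)+B^\top y_t$ and $F^Y_t=\nabla q(\bar y_t)-Bx_t$. Take
$$k_t=\|\nabla p(\bar x_t)-\nabla p(\bar x_{t-1})\|,\qquad k_t'=\|\nabla q(\bar y_t)-\nabla q(\bar y_{t-1})\|.$$
If $\Lambda_X=0$, then $k_t=0$ and we omit all terms containing it. We do the same for $k'_t$ if $\Lambda_Y=0$.

The standard inequalities for a smooth convex function give
$$p(\bar x_t)-p(u)\le\langle\nabla p(\bar x_t),\bar x_t-u\rangle,$$
$$p(\bar x_t)-p(\bar x_{t-1})\le\langle\nabla p(\bar x_t),\bar x_t-\bar x_{t-1}\rangle-\frac{k_t^2}{2\Lambda_X}.$$
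Multiply these by $w_t$ and $W_{t-1}$ respectively, add them, and sum over $t$. Since $W_t\bar x_t-W_{t-1}\bar x_{t-1}=w_tx_t$,
$$p(\bar x_N)-p(u)\le\sum_tw_t\langle\nabla p(\bar x_t),x_t-u\rangle-\sum_t\frac{W_{t-1}k_t^2}{2\Lambda_X}.$$
The analogous bound holds for $q$. The bilinear terms of $R$ sum to $\langle v,B\bar x_N\rangle-\langle\bar y_N,Bu\rangle$. Therefore
$$f(\bar x_N,v)-f(u,\bar y_N)\le R-\sum_tW_{t-1}\Big(\frac{k_t^2}{2\Lambda_X}+\frac{(k'_t)^2}{2\Lambda_Y}\Big).\tag{8}$$

We split the iterations into two groups.

- If $W_{t-1}\ge\tau$, the choice of $J$ gives $\Lambda_Xw_t^2\le2W_{t-1}\alpha_{t-1}/225$. Hence
$$w_tk_tm_t-\frac{W_{t-1}k_t^2}{2\Lambda_X}\le\frac{\Lambda_Xw_t^2m_t^2}{2W_{t-1}}\le\frac{\alpha_tm_t^2}7 .$$
- The iterations with $W_{t-1}<\tau$ have total weight at most $\frac{17}{15}\tau$. Since $k_t\le2\Lambda_X$ and $m_t\le3$, they contribute at most $7\Lambda_X\tau$ to $\sum_tw_tk_tm_t$.

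The same estimates hold for the $y$-player. By (7) and (8), the gap is at most
$$a+b+\sigma+7(a+b+\Lambda_X+\Lambda_Y)\tau\le a+b+8\sigma=a+b+\delta .$$

**Counting queries.** The algorithm makes at most $2N+1$ queries, so it remains to bound the integral in (5). By symmetry assume $b\le a$. Put $r=1-s$ and $r_0=\sigma/(b+\sigma)$. Then $\alpha\ge(a+\sigma)r$ and $\beta\ge\max\{\sigma,(b+\sigma)r\}$. Splitting the integral at $r=r_0$ gives
$$\int_0^1\frac{\Lambda\,ds}{\sqrt{\alpha\beta}}\le\frac{\Lambda\,\big(2+\log(1+b/\sigma)\big)}{\sqrt{(a+\sigma)(b+\sigma)}}=O(K(\delta)).$$

For the terms involving only $\alpha$, we have
$$\int_0^1\frac{a\,ds}\alpha=\log\Big(1+\frac a\sigma\Big),\qquad\int_0^1\frac{ds}\alpha\le\frac{1+\log(1+a/\sigma)}{a+\sigma},\qquad\int_0^1\frac{ds}{\sqrt{s\,\alpha}}\le\frac\pi{\sqrt{a+\sigma}} .$$
The corresponding bounds hold for $\beta$. Finally, $\log(1+z)\le\sqrt z$ gives
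$$\int_0^1\frac{ds}{s+\tau}\le\log\frac2\tau\le\log\Big(2+\frac{2(a+b)}\sigma\Big)+\sqrt{\frac{\Lambda_X}{a+\sigma}}+\sqrt{\frac{\Lambda_Y}{b+\sigma}} .$$
Substituting into (5), and using $\sqrt z\le1+z$ in plain mode, proves both query bounds. ∎

### Proof of Theorem 2

**Statement.** No algorithm guarantees a gap below $a+b$, and guaranteeing $a+b+\delta$ requires the number of queries given in Theorem 2.

*Proof.* **Part 1.** Answer every query with zero, and let $(\hat x,\hat y)$ be the output. The domains have circumradius one, so there are $u\in\mathcal X$ and $v\in\mathcal Y$ with $\|\hat x-u\|\ge1$ and $\|\hat y-v\|\ge1$. The answers are admissible for
$$f(x,y)=a\Big\langle\frac{\hat x-u}{\|\hat x-u\|},x\Big\rangle-b\Big\langle\frac{\hat y-v}{\|\hat y-v\|},y\Big\rangle,$$
and $f(\hat x,v)-f(u,\hat y)\ge a+b$.

**Part 2: the resisting oracle.** Let $n=3T+4$. In the rest of this proof, subscripts denote coordinates in an orthonormal basis $\mathbf e_1,\dots,\mathbf e_n$, and $V_k$ is the span of its first $k$ vectors.

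The oracle reports the exact gradients of a function $f_0$ specified in these coordinates. Each $f_0$ below has the following property: if $x,y\in V_k$ with $k<n$, then both partial gradients lie in $V_{k+1}$.

We choose the basis as the algorithm runs. Before query $t$, the vectors $\mathbf e_1,\dots,\mathbf e_{3t-2}$ are fixed. Choose the next two so that both parts of the query lie in $V_{3t}$, and then fix $\mathbf e_{3t+1}$. This determines the answer, whatever the later basis vectors are. Treating the output as query $T+1$, we obtain
$$\hat x_n=\hat y_n=0.$$

**The coupling term.** We may assume $\Lambda>0$. Put
$$\ell=\frac\Lambda2,\qquad a'=a+\delta,\qquad b'=b+\delta,\qquad\theta=\frac{\sqrt{a'b'}}\ell,\qquad c=\frac{e^{-2n\theta}}{\sqrt{n\max\{a',b'\}}},\qquad u_0=c\sqrt{b'} .$$
Define $B$ by $(Bx)_1=-\ell x_1$ and $(Bx)_j=\ell(x_{j-1}-x_j)$ for $2\le j\le n$. Then $\|B\|\le\Lambda$. Let
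$$f_0(x,y)=\langle y,Bx+\ell u_0\mathbf e_1\rangle .$$

For any unit vectors $u,v$, the answers are admissible for
$$f(x,y)=f_0(x,y)-a\langle u,x\rangle+b\langle v,y\rangle,$$
with errors that are constant in time. Expanding gives $f(\hat x,v)-f(u,\hat y)=a+b+\Gamma(u,v)$, where
$$\Gamma(u,v)=\ell u_0v_1+\langle\hat x,\,B^\top v-au\rangle-\langle\hat y,\,Bu+\ell u_0\mathbf e_1+bv\rangle .$$
The function $\Gamma$ is affine in $(u,v)$, with $u_0$ a fixed constant. Its maximum over pairs of unit vectors therefore equals its maximum over the product of the unit balls. So the algorithm's guarantee implies that $\Gamma(u,v)\le\delta$ whenever $\|u\|,\|v\|\le1$.

Now set $v_1=c\sqrt{a'}$ and $u_n=0$. For $j=1,\dots,n-1$, set
$$u_j=u_{j-1}+\frac b\ell\,v_j,\qquad v_{j+1}=v_j+\frac a\ell\,u_j .$$
These recursions say that the first $n-1$ coordinates of $Bu+\ell u_0\mathbf e_1+bv$ and of $B^\top v-au$ vanish. Since $\hat x_n=\hat y_n=0$, we get $\Gamma(u,v)=\ell u_0v_1$.

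To bound the norms, observe that all entries are nonnegative and that
$$\frac{u_j}{\sqrt{b'}}\le\frac{u_{j-1}}{\sqrt{b'}}+\theta\frac{v_j}{\sqrt{a'}},\qquad \frac{v_{j+1}}{\sqrt{a'}}\le\frac{v_j}{\sqrt{a'}}+\theta\frac{u_j}{\sqrt{b'}} .$$
The largest normalized entry starts at $c$. It grows by a factor of at most $1+\theta$ in each of fewer than $2n$ updates. Every entry of $u$ and $v$ is thus at most $ce^{2n\theta}\sqrt{\max\{a',b'\}}=n^{-1/2}$, so $\|u\|,\|v\|\le1$. Consequently
$$\delta\ \ge\ \ell c^2\sqrt{a'b'}\ =\ \min\{a',b'\}\,\frac{e^{-4n\theta}}{n\theta}.$$
It follows that
$$e^{5n\theta}\ge1+n\theta e^{4n\theta}\ge2+\frac{\min\{a,b\}}\delta .$$
Since $\theta=2\sqrt{a'b'}/\Lambda$, this is $n\ge K(\delta)/10$.

**The separable terms.** With the constant $x_0=n^{-1/2}$, let
$$f_0(x,y)=p(x)=\frac{\Lambda_X}8\sum_{j=1}^n(x_{j-1}-x_j)^2 .$$
This function has a $\Lambda_X$-Lipschitz gradient and vanishes at the unit vector $u=n^{-1/2}(1,\dots,1)$. Since $\hat x_n=0$, the $n$ differences at $\hat x$ sum to $n^{-1/2}$. Cauchy–Schwarz gives $p(\hat x)\ge\Lambda_X/(8n^2)$.

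The answers are admissible for $f(x,y)=p(x)+by_n$, and
$$f(\hat x,\mathbf e_n)-f(u,\hat y)=p(\hat x)+b .$$
Hence $\Lambda_X/(8n^2)\le a+\delta$. Exchanging the players gives the bound involving $\Lambda_Y$. ∎

### Proof of Corollary 2

**Statement.** Under the hypotheses of Corollary 2, Theorems 1 and 2 agree up to constant factors.

*Proof.* By symmetry assume $b\le a$, and put $\kappa=\sqrt{(a+\delta)/(b+\delta)}\ge1$. Since $2+(a+b)/\delta\le2\kappa^2(1+b/\delta)$,
$$\log\Big(2+\frac{a+b}\delta\Big)=O\Big(\kappa\log\Big(2+\frac b\delta\Big)\Big)=O\Big(\frac{a+\delta}\Lambda K(\delta)\Big).\tag{9}$$
As $a+\delta\le2\Lambda$, the last term in each bound of Theorem 1 is $O(K(\delta))$. In particular $K(\delta)=\Omega(1)$. Together with Theorem 2, this proves the claim for $\mathcal F_{\rm bl}$.

If $\Lambda_X=O(\Lambda)$, then (9) shows that the $\Lambda_X$ term of the plain mode is also $O(K(\delta))$. The $\Lambda_Y$ term vanishes if $\Lambda_Y=0$. It is $O(K(\delta))$ if $a=\Theta(b)$ and $\Lambda_Y=O(\Lambda)$. The lower bound carries over because $\mathcal F_{\rm bl}\subseteq\mathcal F_{\rm sm}$. ∎

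### Proof of Theorem 3

**Statement.** In smooth convex minimization, $T$ queries suffice for error $a(1+\frac12\cot^2\vartheta)$.

*Proof.* Put $\varphi=\vartheta/T$ and, for $0\le t\le T$,
$$W_t=\frac{\sin^2t\varphi}{\sin^2\vartheta},\qquad\alpha_t=\frac{a\cos^2t\varphi}{\sin^2\vartheta}.$$
Let $w_t=W_t-W_{t-1}$. Then $W_T=1$ and $\alpha_t=\alpha_{t-1}-aw_t$, with $\alpha_{t-1}>0$ for $1\le t\le T$.

Start from $x_0=\bar x_0=0$. At step $t$, query
$$z_t=\frac{W_{t-1}\bar x_{t-1}+w_tx_{t-1}}{W_t},$$
receive $g_t$, and set
$$x_t=\Pi_{\mathcal X}\Big(x_{t-1}-\frac{w_t}{\alpha_{t-1}}g_t\Big),\qquad\bar x_t=\frac{W_{t-1}\bar x_{t-1}+w_tx_t}{W_t}.$$
The output is $\hat x=\bar x_T$.

Since $t\varphi\le\pi/2$,
$$w_t\sin^2\vartheta=\sin\varphi\,\sin\big((2t-1)\varphi\big)\le2\varphi\,\sin(t\varphi)\cos\big((t-1)\varphi\big).$$
As $4\Lambda_X\varphi^2\le a$, this gives $\Lambda_Xw_t^2\le W_t\alpha_{t-1}$.

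Fix $u\in\mathcal X$. Note that $\bar x_t-z_t=(w_t/W_t)(x_t-x_{t-1})$. Smoothness at $z_t$, followed by convexity, yields
$$W_tp(\bar x_t)\le W_{t-1}p(\bar x_{t-1})+w_tp(u)+w_t\langle\nabla p(z_t),x_t-u\rangle+\frac{\alpha_{t-1}}2\|x_t-x_{t-1}\|^2 .$$
The bound on the errors gives
$$\langle\nabla p(z_t),x_t-u\rangle\le\langle g_t,x_t-u\rangle+\frac a2\big(1+\|x_t-u\|^2\big).$$
The projection step gives
$$w_t\langle g_t,x_t-u\rangle\le\frac{\alpha_{t-1}}2\big(\|x_{t-1}-u\|^2-\|x_t-u\|^2-\|x_t-x_{t-1}\|^2\big).$$

Combining these three inequalities, the quantity
$$W_t\big(p(\bar x_t)-p(u)\big)+\frac{\alpha_t}2\|x_t-u\|^2$$
increases by at most $aw_t/2$ at step $t$. It starts at no more than $\alpha_0/2$, and $\alpha_T\ge0$. Therefore
$$p(\hat x)-p(u)\le\frac{\alpha_0+a}2=a\Big(1+\tfrac12\cot^2\vartheta\Big).$$

If $T\ge\pi\sqrt{\Lambda_X/a}$, then $\vartheta=\pi/2$ and the bound equals $a$. The linear functions in Part 1 of Theorem 2, taken with $b=0$, show that it cannot be improved. ∎

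### Proofs of Proposition 1 and Corollary 3

*Proof of Proposition 1.* Fix $s>0$ and report the exact gradients of $f_0(x,y)=-sx+sy$. By hypothesis, the outputs converge to $(1,1)$. The same answers are admissible for $f(x,y)=(a-s)x-(b-s)y$. For this function,
$$f(\hat x,-1)-f(-1,\hat y)\to2(a+b)-4s.$$
Letting $s\to0$ proves the claim. ∎

*Proof of Corollary 3.* The two boxes have circumradii $\sqrt S\,h_{\max}$ and $\sqrt{SA}/(2(1-\gamma))$. Hence $a+b=C^*$, and Theorem 1 bounds the gap. The saddle-point property and strong concavity in $d$ give
$$C^*+\delta\ \ge\ \mathcal L(d^*,\bar h)-\mathcal L(\bar d,h^*)\ \ge\ \mathcal L(d^*,h^*)-\mathcal L(\bar d,h^*)\ \ge\ \frac\lambda2\|\bar d-d^*\|^2 .$$
Rearranging gives the bound on the distance. ∎
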